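# A Note on the Hardness of Deciding Consistency of the Lasso for Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meinshausen showed by a first-order calculation that ℓ₁-penalised likelihood with a vanishing penalty fails to recover the graph of some normal distributions. We ask whether this calculation can be completed to an efficiently checkable, necessary and sufficient condition on a given rational covariance matrix. Deciding whether some vanishing sequence of penalties recovers the graph consistently is shown to be polynomial-time equivalent to PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. If the penalty need not vanish, the question is NP-hard, even among distributions that violate the irrepresentable condition by a fixed amount. Both worst-case lower bounds hold for sparse, well-conditioned correlation matrices with entries from a fixed finite set.

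## 1 Introduction

Consider $n$ independent copies $X_1,\dots,X_n$ of $X=(X^{(1)},\dots,X^{(p)})\sim\mathcal N(0,\Sigma)$, and put $S=n^{-1}\sum_i X_iX_i^T$. The edge set $E$ consists of the pairs $a\ne b$ at which $K=\Sigma^{-1}$ is non-zero. The graphical Lasso (Yuan and Lin, 2007) is

$$\hat K^\lambda=\arg\min_{M\succ0}\Big\{\operatorname{tr}(SM)-\log\det M+\lambda\sum_{a\ne b}|M_{a,b}|\Big\},\tag{1.1}$$

and its edge set is written $\hat E^\lambda$. We call a deterministic sequence $\lambda_n\ge0$ *consistent* if $P(\hat E^{\lambda_n}=E)\to1$ as $n\to\infty$, with $\Sigma$ fixed.

Meinshausen (2008) gave a distribution on four nodes for which every sequence $\lambda_n\to0$ has asymptotic error probability at least $1/2$. His argument differentiates the solution at $\lambda=0$. The same derivative underlies the irrepresentable condition, which Ravikumar et al. (2011) proved sufficient for consistency.

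In regression, the corresponding condition is essentially necessary for sign consistency, whatever the penalty (Zhao and Yu, 2006; Wainwright, 2009). For (1.1) the converse is incomplete. Lee et al. (2015) prove a general converse for estimates near the truth, assuming symmetry of a term that contains the Taylor remainder. The experiments of Heinävaara et al. (2016) suggest that the condition is necessary in practice. For the group Lasso, Bach (2008) studies the boundary case by a second-order expansion.

We show what an exact criterion for (1.1) would have to compute. The input is a rational positive definite matrix $\Sigma$, so the true graph and its signs are known.

* Deciding whether some *vanishing* sequence is consistent is polynomial-time equivalent to PosSLP (Theorem 1). The decisive Taylor coefficient can have order exponential in $p$ (Corollary 1).
* Deciding whether *any* sequence is consistent is NP-hard, even when the irrepresentable condition fails by a fixed amount (Theorem 2). Unless P = NP, no condition checkable in polynomial time is necessary and sufficient.

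A *straight-line program* is a list of additions, subtractions and multiplications, starting from $1$ and possibly a variable $t$. PosSLP asks whether a program without a variable produces a positive integer. Allender et al. (2009) show that this problem captures polynomial-time computation on rational inputs with exact unit-cost arithmetic. They reduce the comparison of sums of square roots to it and place it in the counting hierarchy. We know of no proof that it lies in NP.

Our lower bounds hold within a *uniform family*. By this we mean a family of correlation matrices for which $\Sigma$ and $K$ take their entries from one finite set of rationals and have a bounded number of non-zero entries per row. Degrees and condition numbers are then bounded, and non-zero partial correlations stay away from zero. The results concern the limit $n\to\infty$ in the worst case. The hard instances are decided by extremely small margins and say nothing about typical behaviour at moderate sample sizes.

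Several ideas are borrowed. Tarasov and Vyalyi (2008) evaluate arithmetic circuits by semidefinite programs. Miltzow and Schmiermann (2021) obtain squaring from curved constraints at a very small scale. The encoding of NP-complete problems by Chebyshev polynomials follows Plaisted (1984) and Perrucci and Sabia (2007). The main work here is to make the fixed estimator (1.1) carry out such computations.

## 2 The Margin of the Lasso Graph Estimator

**Optimality conditions.**

For $S\succ0$, a matrix $M\succ0$ is the solution of (1.1) if and only if $W=M^{-1}$ satisfies, for all $a\neq b$,

$$W_{a,a}=S_{a,a},\qquad |W_{a,b}-S_{a,b}|\le\lambda,\qquad W_{a,b}-S_{a,b}=\lambda\operatorname{sign}(M_{a,b})\ \text{ if }M_{a,b}\ne0.\tag{2.2}$$

Let $Z$ be the matrix of signs of $K$, with zero diagonal. Let $W(\lambda;S)$ be the positive definite matrix that agrees with $S+\lambda Z$ on $E$ and on the diagonal, and whose inverse vanishes on the non-edges. It exists and is unique whenever some positive definite matrix has the prescribed entries (Dempster, 1972). By the implicit function theorem it is analytic in these entries. This is the usual primal-dual witness, with the signs fixed in advance.

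Define the *margin*

$$m(\lambda;S)=\min_{e\text{ a non-edge}}\big\{\lambda-|W_e(\lambda;S)-S_e|\big\}.\tag{2.3}$$

It is the minimum of the analytic functions $\lambda\pm\{W_e(\lambda;S)-S_e\}$, which we call its *branches*. For a complete graph it is $+\infty$. In the population case $S=\Sigma$ we write $W(\lambda)$ and $m(\lambda)$.

Let $|\cdot|_\infty$ denote the largest absolute entry, and let $d$ be the largest number of non-zero entries in a row of $K$. Put

$$\delta_0(\Sigma)=\frac{\min\{|K_{a,b}|:K_{a,b}\ne0\}}{4d^2|K|_\infty^2}.$$

**Lemma 1** *If $M\succ0$ vanishes on the non-edges and $|M^{-1}-\Sigma|_\infty\le\delta_0$, then $M$ has off-diagonal signs $Z$. Consequently, if $S\succ0$ and $|S-\Sigma|_\infty+\lambda\le\delta_0$, then $\hat E^\lambda=E$ if and only if $W(\lambda;S)$ exists and $m(\lambda;S)\ge0$.*

*Proof.* The identity $M-K=M(\Sigma-M^{-1})K$ gives

$$|M-K|_\infty\le d^2|K|_\infty\delta_0\,(|K|_\infty+|M-K|_\infty).$$

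As $d^2|K|_\infty\delta_0\le1/4$, it follows that $|M-K|_\infty\le2d^2|K|_\infty^2\delta_0$, which proves the first claim. For the second, apply the first to $\hat K^\lambda$ in one direction and to $W(\lambda;S)^{-1}$ in the other, and use (2.2). □

**Finite samples.**

**Proposition 1**

(i) *If $W(\lambda)^{-1}$ has off-diagonal signs $Z$ and $m(\lambda)>0$, the constant sequence $\lambda$ is consistent.*

(ii) *If $\lambda_n\to\lambda<\delta_0$, and $W(\lambda)$ exists with $m(\lambda)<0$, then $P(\hat E^{\lambda_n}=E)\to0$.*

(iii) *A sequence $\lambda_n\to0$ is consistent if and only if $\sqrt n\,m(\lambda_n)\to+\infty$. If $\lambda_n\to0$ and $m(\lambda_n)\le0$ for all large $n$, then $\limsup P(\hat E^{\lambda_n}=E)\le1/2$.*

*Proof.* In (i), the signs and the strict inequality persist for $S$ near $\Sigma$, so (2.2) holds with probability tending to one. Part (ii) follows from continuity and Lemma 1.

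For (iii), let $s$ be a branch belonging to the non-edge $e$. Its derivative with respect to $S_e$ is $\mp1$, since $W(\lambda;S)$ does not depend on $S_e$. The limit law of $\sqrt n(S-\Sigma)$ is a non-degenerate normal law on the symmetric matrices. Hence

$$\sqrt n\{s(\lambda_n;S)-s(\lambda_n;\Sigma)\}\to_d\mathcal N(0,v_s),\qquad v_s>0.$$

If $\sqrt n\,m(\lambda_n)\to\infty$, all sample branches are positive with probability tending to one, and Lemma 1 applies. Otherwise, along a subsequence, one branch satisfies $\sqrt n\,s(\lambda_n;\Sigma)\le B$ for a constant $B$. The upper limit of the success probability along it is at most $\Phi(B/\sqrt{v_s})<1$. For the last claim, apply this argument with $B=0$ within every subsequence. □

To the right of zero, $m$ coincides locally with a single analytic branch. Thus

$$\text{some vanishing sequence is consistent}\iff m(\lambda)>0\text{ for all small }\lambda>0.\tag{2.4}$$

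Let $\Gamma=\Sigma\otimes\Sigma$, and let $T$ be the support of $K$, including the diagonal. Differentiation gives

$$m(\lambda)=\{1-\iota(\Sigma)\}\lambda+O(\lambda^2),\qquad \iota(\Sigma)=|\Gamma_{T^c,T}\Gamma_{T,T}^{-1}Z_T|_\infty .$$

The signed irrepresentable condition is $\iota(\Sigma)<1$. The number $\iota$ leaves two questions open: vanishing penalties when $\iota=1$, and non-vanishing penalties when $\iota\ge1$. Both already arise in Meinshausen's example.

**Example 1** Take four variables with unit variances, $\Sigma_{2,3}=0$, $\Sigma_{1,4}=2\rho^2$, and the other four covariances equal to $\rho\in(0,1/\sqrt2)$. The only non-edge is $\{1,4\}$. For $\lambda<\rho$, the matrix $W(\lambda)$ has $W_{2,3}=\lambda$, four entries $\rho-\lambda$, and

$$W_{1,4}=w:=\frac{2(\rho-\lambda)^2}{1+\lambda}.$$

Its inverse is negative on the four outer edges. On $\{2,3\}$ the inverse equals $(1+\lambda)^{-1}\{w/(1-w)-\lambda/(1-\lambda)\}$. So the signs are correct exactly when $w>\lambda$. Moreover,

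$$m(\lambda)=\frac{3\lambda(\lambda-\lambda_-)}{1+\lambda},\qquad \lambda_-=\frac{2\rho^2+4\rho-1}{3},\qquad\iota=1+3\lambda_-.\tag{2.5}$$

Meinshausen's threshold $\rho_*=\sqrt{3/2}-1$ is the point where $\lambda_-=0$. At $\rho=\rho_*$, a vanishing sequence is consistent if and only if $n^{1/4}\lambda_n\to\infty$.

For $\rho_*<\rho<2-\sqrt3$ we have $0<\lambda_-<\rho^2$. At $\lambda=\lambda_-$ this gives $w=2\rho^2-\lambda_->\lambda_-$, so a constant penalty slightly above $\lambda_-$ is consistent. For instance, $\lambda=1/20$ is consistent for $\rho=1/4$. The assumption $\lambda_n\to0$ in Meinshausen's theorem therefore cannot be dropped.

## 3 Graphs that Evaluate Circuits

We begin with a graph whose margin will display the outcome of a computation.

**Example 2** There are fifteen nodes: two sets $A,B$ of six nodes each, and nodes $u,v,o$. All variances are one. For small $\lambda\ge0$ and $|c|\le1/4$, prescribe

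$$W_{i,j}=\tfrac12-\lambda,\qquad W_{i,v}=\tfrac{13}{24}-\lambda,\qquad W_{a,u}=-W_{b,u}=\tfrac1{12}-\lambda,\qquad W_{u,v}=c,$$

where $i\ne j$ lie in $A\cup B$, $a\in A$ and $b\in B$. Let $X^{(o)}$ be $(\sum_{a\in A}X^{(a)}+X^{(u)})/6$ plus independent noise. Then

$$W_{o,a}=\tfrac{43}{72}-\lambda,\quad W_{o,u}=\tfrac14-\lambda,\quad W_{o,b}=\tfrac{35}{72}-\tfrac56\lambda,\quad W_{o,v}=\tfrac{13}{24}-\lambda+\tfrac c6 .\tag{3.6}$$

The regressions of $X^{(u)}$ and $X^{(v)}$ on $A\cup B$ are a contrast and a sum, and are uncorrelated. If $s_u,s_v$ are the residual variances, it follows that

$$(W^{-1})_{u,v}=-c/(s_us_v-c^2).$$

The inverse vanishes on the pairs $\{o,b\}$ and $\{o,v\}$.

At $\lambda=c=0$, the two regressions have coefficients $\pm1/6$ and $1/12$. We have $s_u=5/6$ and $s_v=11/24$, and the noise in $X^{(o)}$ has variance $13/36$. Hence

$$K_{i,j}\le-\tfrac2{13}+\tfrac1{30}+\tfrac1{66}+\tfrac1{13}<0,\qquad K_{i,v}=-\tfrac2{11},$$

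$$K_{a,u}=-\tfrac15+\tfrac1{13},\qquad K_{b,u}=\tfrac15,\qquad K_{o,a}=K_{o,u}=-\tfrac6{13}.$$

Thus $W$ agrees with $\Sigma+\lambda Z$ on every edge. By (3.6), the non-edge $\{o,v\}$ contributes exactly $c/6$ to the minimum (2.3), provided $|c|\le\lambda$.

**The population case.**

We now attach a larger graph that determines $c$. A *square circuit* consists of gates arranged in layers $0,1,2,\dots$. Some gates in layers $0$ and $1$ are inputs. Every other gate $\nu$ computes

$$z_\nu=\sum_{\mu\to\nu}\pm z_\mu^2,$$

where the sum runs over signed connections from the preceding layer. Connections may be repeated. Each gate has at most 32 incoming and at most 32 outgoing connections. One gate in the last layer, not an input, is the output.

**Proposition 2** *There are constants $\lambda_0,\gamma_0,C>0$ with the following property. Fix a rational $\gamma\in(0,\gamma_0]$. Given a square circuit with $N$ gates and a strength $\gamma_\nu\in\{\gamma,\gamma^3\}$ for each input, one can construct in polynomial time a correlation matrix $\Sigma$ of dimension at most $CN$. These matrices form a uniform family, and $\delta_0(\Sigma)\ge2\lambda_0$.*

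*For $0\le\lambda\le\lambda_0$, the matrix $W(\lambda)$ exists and its inverse has off-diagonal signs $Z$. There are continuous functions $z_\nu(\lambda)$ on this interval such that*

$$C^{-1}\gamma_\nu\lambda\le z_\nu\le C\gamma_\nu\lambda\quad\text{for every input }\nu,\tag{3.7}$$

$$z_\nu=\sum_{\mu\to\nu}\pm z_\mu^2(1+\theta_{\mu\to\nu}),\quad|\theta_{\mu\to\nu}|\le2^{-2^\ell},\quad\text{for every other gate }\nu\text{ in layer }\ell.\tag{3.8}$$

*Finally, $m(\lambda)$ equals $z_{\rm out}(\lambda)$ times a factor in $[C^{-1},C]$.*

*Proof.* We first fix a small rational $\varepsilon>0$, and then small rationals $\lambda_0\le\min(\varepsilon/2,1/100)$ and $\gamma_0\le1/10$. Terms written $O(\varepsilon^2)$ or $O(\varepsilon\lambda)$ have absolute implied constants. Other constants may depend on $\varepsilon$, but not on the circuit, $\gamma$ or $\lambda$.

*Step 1: the parts.* We define a normal distribution with unit variances, depending on $\lambda\in[0,\lambda_0]$ and on parameters $|c_\nu|\le1/4$.

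A *wire* $\nu$ is a pair of non-adjacent nodes $u_\nu,v_\nu$ with covariance $c_\nu$. Different wires are independent. The two *ports* of a wire are the uncorrelated variables

$$Y_{\nu,\sigma}=X^{(u_\nu)}+\sigma X^{(v_\nu)},\qquad\sigma=\pm1,$$

with variances $2(1+\sigma c_\nu)$.

A *link* joins ports $(\mu,\sigma)$ and $(\nu,\sigma')$ of different wires. Write $x=\sigma c_\mu$, $y=\sigma'c_\nu$ and $r=\varepsilon-\lambda$. The link consists of two new variables

$$\frac{r}{1+x}Y_{\mu,\sigma}\ \pm\ \frac{r}{1+y}Y_{\nu,\sigma'}+\text{independent noise}.\tag{3.9}$$

Each is adjacent to the four wire nodes and has covariance $\pm r$ with them.

A *stub* with parameter $\omega$ at the port $(\nu,\sigma)$ consists of two new variables

$$\frac{r_\omega}{1+x}Y_{\nu,\sigma}+\text{noise},\qquad r_\omega=\omega\varepsilon-\lambda,\quad x=\sigma c_\nu .$$

The two noises are independent of everything else. They are correlated so that the two variables have covariance $\frac32\omega^2-1-\lambda$. The two nodes are adjacent to each other and to $u_\nu,v_\nu$.

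An *arc* of sign $\sigma$ from $\mu$ to $\nu$ consists of two links, which join the port $(\nu,\sigma)$ to the two ports of $\mu$. A *dummy arc* is an arc from a new wire that has no other attachment.

*Step 2: assembly.* Take one wire for each gate. For each connection $\mu\to\nu$, add two arcs of its sign from $\mu$ to $\nu$, and two dummy arcs of the opposite sign into $\nu$. At each non-input gate, add pairs of incoming dummy arcs of opposite signs until the gate meets exactly $D=192$ arcs. The signs of the arcs entering any wire then sum to zero.

At each input $\nu$, put a stub with $\omega=1+\gamma_\nu$ on the positive port and a stub with $\omega=1$ on the negative port. Finally, let the output wire be the pair $u,v$ of a copy of Example 2, independent of the other wires.

*Step 3: the concentration matrix.* The joint density is the product of the densities of the ordinary wires, the density of Example 2, and the conditional densities of the links and stubs. The two variables in (3.9) have the same noise variance. Their contributions to the concentration matrix between the wires $\mu$ and $\nu$ therefore cancel. This cancellation is what allows circuits of arbitrary shape.

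Among non-adjacent pairs, only the pairs $\{u_\nu,v_\nu\}$ can now carry a non-zero concentration. The link (3.9) contributes $\sigma J(x,y)$ at $\mu$ and $\sigma'J(y,x)$ at $\nu$, and a stub contributes $\sigma G_\omega(x)$. Here $q=2r^2$ and

$$J(x,y)=\frac{q\,(1+x)^{-2}}{1-\frac q{1+x}-\frac q{1+y}},\qquad G_\omega(x)=\frac{2r_\omega^2\,(1+x)^{-2}}{\frac32\omega^2-\lambda-\frac{4r_\omega^2}{1+x}}.$$

Let $\Psi_\nu(c)$ be the sum of the contributions at $\nu$. The concentration matrix vanishes on all non-adjacent pairs if and only if

$$c_\nu=(b_\nu-c_\nu^2)\,\Psi_\nu(c)\quad\text{for all }\nu,\tag{3.10}$$

where $b_\nu=s_us_v$ at the output and $b_\nu=1$ elsewhere.

Each $\Psi_\nu$ has a bounded number of terms, which are $O(\varepsilon^2)$ together with their derivatives in $c$. For small $\varepsilon$, the right side of (3.10) therefore maps the cube $|c|_\infty\le1/4$ into itself and contracts the maximum norm by a factor $1/2$. Its fixed point $c(\lambda)$ is continuous and satisfies $|c(\lambda)|_\infty\le2|\Psi(0)|_\infty$.

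By the balance of signs, $\Psi_\nu(0)=0$ except at the inputs, where it equals $G_{1+\gamma_\nu}(0)-G_1(0)$. We have $G_\omega(0)=2R/(1-4R)$ with $R=r_\omega^2/(\frac32\omega^2-\lambda)$. At $\lambda=0$, the ratio $R$ does not depend on $\omega$, and

$$\partial_\omega\partial_\lambda\log R\,\big|_{\omega=1,\lambda=0}=2/\varepsilon-4/3>0.$$

Hence $G_\omega(0)-G_1(0)$ is $(\omega-1)\lambda$ times an analytic function that is positive at $(\omega,\lambda)=(1,0)$. For small $\lambda_0,\gamma_0$ we obtain

$$\Psi_\nu(0)\asymp\gamma_\nu\lambda\ \text{ at the inputs},\qquad|c(\lambda)|_\infty=O(\gamma\lambda),\qquad|c(\lambda)|_\infty\le\lambda/100.\tag{3.11}$$

*Step 4: the true distribution.* Let $\Sigma$ be the covariance matrix at $\lambda=0$, $c=0$, where (3.10) holds. On every adjacent pair, $K$ is non-zero and has the sign opposite to $\Sigma$. This was checked in Example 2. For links and stubs it is read off from the regression coefficients and the positive correlation of the stub noises. So $E$ is the graph just described.

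The formulas above show that $\Sigma$ and $K$ have a bounded number of non-zero entries per row, drawn from a finite set of rationals that depends only on $\gamma$. The non-zero entries of $K$ are bounded above and away from zero in absolute value, uniformly in $\gamma$. We may thus assume $\delta_0(\Sigma)\ge2\lambda_0$.

On every edge, the covariance at $(\lambda,c(\lambda))$ is that of $\Sigma$ moved by $\lambda$ towards zero. By (3.10), this covariance matrix is $W(\lambda)$.

*Step 5: the margin.* We bound $|W_e(\lambda)-\Sigma_e|$ on the non-edges.

* Within a wire, it is at most $\lambda/100$.
* Between two link or stub nodes, the covariance is a sum of at most two terms $\pm2r_\omega r_{\omega'}/(1\pm c_\nu)$, where $r_1=r$. The change is $O(\varepsilon\lambda)$.
* Between $g\in A\cup B\cup\{o\}$ and a link node attached to the output, the covariance is $\pm r(W_{g,u}+\sigma W_{g,v})/(1+\sigma c_{\rm out})$. Since $|\Sigma_{g,u}|+|\Sigma_{g,v}|\le19/24$, the change is at most $19\lambda/24+O(\varepsilon\lambda)$.
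* For the pairs $\{o,b\}$, it is $5\lambda/6$.

All remaining non-edges other than $\{o,v\}$ have covariance zero throughout. For small $\varepsilon$, every non-edge other than $\{o,v\}$ thus contributes at least $\lambda/10$ to (2.3). By (3.6),

$$m(\lambda)=c_{\rm out}(\lambda)/6.$$

Also $|W(\lambda)-\Sigma|_\infty\le2\lambda\le\delta_0$, so Lemma 1 gives the signs of $W(\lambda)^{-1}$.

*Step 6: the recursion.* An arc leaving $\nu$ contributes $J(c_\nu,y)-J(-c_\nu,y)=O(\varepsilon^2)c_\nu$ to $\Psi_\nu$. At an input or a dummy wire, therefore, $\Psi_\nu(c)=\Psi_\nu(0)+O(\varepsilon^2)c_\nu$. By (3.10) and (3.11), $c_\nu\asymp\gamma_\nu\lambda$ at inputs and $c_\nu=0$ at dummy wires.

Now let $\nu$ be any other gate. Let $\delta$ be the largest $|c_\mu|$ among $\nu$ and the wires joined to it by an arc. Put

$$J_1=\partial_xJ(0,0)<0,\qquad J_{22}=\partial_y^2J(0,0)=\frac{2q^2(1-q)}{(1-2q)^3}.$$

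As $\lambda\le\varepsilon/2$, the number $J_{22}$ is bounded away from zero. An outgoing arc contributes $2c_\nu\{J_1+O(\delta)\}$. An incoming arc of sign $\sigma$ from $\mu$ contributes

$$\sigma\{J(\sigma c_\nu,c_\mu)+J(\sigma c_\nu,-c_\mu)\}=2\sigma J(0,0)+2c_\nu\{J_1+O(\delta)\}+\sigma c_\mu^2\{J_{22}+O(\delta)\}.$$

The terms $2\sigma J(0,0)$ cancel exactly, and (3.10) becomes

$$c_\nu\{b_\nu^{-1}-2DJ_1+O(\delta)\}=2\sum_{\mu\to\nu}\pm c_\mu^2\{J_{22}+O(\delta)\}.$$

For all gates define

$$z_\nu=\frac{2J_{22}\,(b_\nu^{-1}-2DJ_1)}{(1-2DJ_1)^2}\;c_\nu .$$

The multiplier is bounded above and away from zero, and it is the same at all gates other than the output. This yields (3.7), the claim about $m(\lambda)$, and the recursion (3.8) with $\theta=O(\delta)$.

It remains to bound $\theta$. Let $\zeta_\ell$ be the largest $|z_\nu|$ in layer $\ell$, and zero beyond the last layer. For a constant $C_1\ge64$, the errors in layer $\ell$ satisfy

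$$|\theta|\le C_1\max(\zeta_{\ell-1},\zeta_\ell,\zeta_{\ell+1}).$$

By (3.11), we can choose $\gamma_0$ so that $C_1\zeta_\ell\le1/16$ for all $\ell$. Then $\zeta_{\ell+1}\le64\zeta_\ell^2$ for $\ell\ge1$. Induction gives $C_1\zeta_\ell\le2^{-2^{\ell+1}}$ for all $\ell\ge0$, and hence $|\theta|\le2^{-2^\ell}$. □

**Polynomials.**

The errors in (3.8) decrease doubly exponentially with the layer. A computation placed deep enough in the circuit is therefore accurate enough to preserve signs.

**Proposition 3** *There are constants $0<\lambda_1<\lambda_2<\lambda_0$ and a uniform family with the following property. From a straight-line program for $f\in\mathbb Z[t]$, one can construct in polynomial time a member $\Sigma_f$ of the family, of the form given in Proposition 2, with $\iota(\Sigma_f)=1$. There is a continuous function $t:(0,\lambda_0]\to[0,1]$ with $t(\lambda_1)\le1/4$ and $t(\lambda_2)\ge3/4$ such that*

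$$\operatorname{sign}m(\lambda)=\operatorname{sign}f(t(\lambda))\quad\text{whenever }|f(t(\lambda))|\ge1.\tag{3.12}$$

*Proof. Step 1: a square circuit for $f$.* Suppose the program has $L-1$ instructions. Arrange it in $L$ stages. Stage $\ell$ holds $t$, the first $\ell-1$ results, and $\ell$ copies of $1$. To pass to the next stage:

* multiply $t$ and each result by its own copy of $1$;
* square each copy of $1$, and create one further copy in the same way;
* execute one instruction, in the form $gg'$ or $(g\pm g')\cdot1$.

Every new entry is a product $FG$, where $F$ and $G$ are signed sums of at most two old entries. No entry is used more than eight times.

Take two gates $\xi,\eta$ in layer $0$, and put

$$t=\frac{\eta^2}{\xi^2+\eta^2},\qquad e_1=\xi^2+\eta^2,\qquad e_{\ell+1}=4e_\ell^2 .$$

We arrange that $e_\ell$ times any entry of stage $\ell$ is a signed sum of at most two squares of gates in layer $\ell-1$. This holds for $\ell=1$. If it holds for $\ell$, then for each entry $FG$ of stage $\ell+1$ we can place the two gates $e_\ell(F\pm G)$ in layer $\ell$. The difference of their squares is $e_{\ell+1}FG$, which continues the induction.

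The resulting circuit has at most 8 incoming and 32 outgoing connections per gate. Its output, in layer $L$, is $e_Lf(t)$.

*Step 2: stability.* Let each term in each gate be multiplied by a factor within $\theta\le1$ of one. By homogeneity we may assume $\xi^2+\eta^2=1$, so that $e_L\ge1$. Exact and perturbed values in layer $\ell$ are bounded by $B_\ell=16^{2^\ell-1}$. Their largest difference $\Delta_\ell$ satisfies

$$\Delta_0=0,\qquad\Delta_{\ell+1}\le8(2B_\ell\Delta_\ell+\theta B_\ell^2).$$

Hence $\Delta_\ell\le\ell\theta B_\ell$. If $\theta\le2^{-2^{L+3}}$, then $\Delta_L<1$, and the perturbed output has the sign of $f(t)$ whenever $|f(t)|\ge1$.

*Step 3: supplying $\xi$ and $\eta$.* Let $\xi_1$ be an input of strength $\gamma^3$ in layer $1$. Let $\eta_1$ be the square of an input of strength $\gamma$ in layer $0$. Square both repeatedly up to layer $j=L+3$, and use $\xi_j,\eta_j$ as the gates $\xi,\eta$ of Step 1. Let $\Sigma_f$ be the matrix that Proposition 2 assigns to the whole circuit.

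For $\lambda>0$, all values $\xi_\ell,\eta_\ell$ are positive. Put $t(\lambda)=\eta_j^2/(\xi_j^2+\eta_j^2)$. Then (3.8) and Step 2 give (3.12). Since $m(\lambda)=O(\lambda^2)$, we have $\iota(\Sigma_f)=1$.

By (3.7) and (3.8), $\eta_1/\xi_1\asymp\lambda/\gamma$, with constants independent of $f$ and $\gamma$. Put $\lambda_2=\lambda_0/2$, and fix $\gamma$ so small that this ratio is at least $2$ at $\lambda_2$. Then fix $\lambda_1<\lambda_2$ so small that it is at most $1/2$ at $\lambda_1$. Each further layer squares the ratio and multiplies it by a factor in $[1/2,2]$, so both inequalities persist. Thus $t(\lambda_1)\le1/5$ and $t(\lambda_2)\ge4/5$. □

## 4 Consistency

**Vanishing penalties.**

**Theorem 1** *The problem of deciding, for a rational positive definite $\Sigma$, whether some sequence $\lambda_n\to0$ is consistent is equivalent to PosSLP under polynomial-time Turing reductions. It remains PosSLP-hard, under many-one reductions, on a uniform family with $\iota(\Sigma)=1$.*

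*Proof.* Given a program for an integer $N$, apply Proposition 3 to the constant polynomial $f=2N-1$. The margin is positive throughout $(0,\lambda_0]$ if $N>0$, and negative throughout otherwise. Hardness follows from (2.4). The opposite reduction follows from (2.4) and Lemma 2 below, applied to each branch. □

The lemma combines a separation bound with Newton's method, as Allender et al. (2009) do for sums of square roots.

**Lemma 2** *Given a rational positive definite $\Sigma$ and a branch $s$ of its margin, one query to PosSLP decides in polynomial time whether $s(\lambda)>0$ for all small $\lambda>0$.*

*Proof.* Write "poly" for a fixed polynomial in the length of the input. Compute $K$, $Z$ and an integer $\Lambda=2^{\rm poly}\ge2p$ such that the spectrum of $\Sigma$ lies in $[1/\Lambda,\Lambda]$. For $|\lambda|\le\Lambda^{-2}$ we have $\Sigma+\lambda Z\succ0$, so $s$ is analytic there.

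The graph of $s$ over $(0,\Lambda^{-2})$ is defined by an existential formula with $O(p^2)$ variables and polynomials of degree at most two. Indeed, impose $W=HH^T$, $WM=I$ and the linear conditions defining $W(\lambda)$ and $s$.

We use quantifier elimination (Basu et al., 2006, Theorem 14.16) in the following form. An existential formula with $k$ quantified and two free variables, bounded degrees, and integer coefficients of $\beta$ bits has a quantifier-free equivalent whose polynomials have degree $2^{O(k)}$ and coefficients of $\beta2^{O(k)}$ bits.

The graph of $s$ has empty interior, so each of its points is a zero of one of the finitely many non-zero polynomials obtained. By analyticity, one of them vanishes on the whole graph. Thus $P(\lambda,s(\lambda))\equiv0$ for a non-zero integer polynomial $P$ of degree at most $U$, with coefficients at most $2^U$ in absolute value. Here $U=2^{\rm poly}\ge\Lambda$ is a known power of two. The polynomial itself is not computed.

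Suppose $s\not\equiv0$. After dividing $P$ by a power of its second argument, we may assume $P(\lambda,0)\not\equiv0$. Put $\lambda_*=2^{-4U}$. If $0<\lambda\le\lambda_*$ and $|s(\lambda)|\le1$, then

$$\lambda^U/2\le|P(\lambda,0)|=|P(\lambda,0)-P(\lambda,s(\lambda))|\le(U+1)^22^U|s(\lambda)|.$$

Hence $|s(\lambda)|\ge\lambda^{U+1}$ on $(0,\lambda_*]$, and $s$ has constant sign there. Including the case $s\equiv0$, we conclude that $s(\lambda_*)\ge\lambda_*^{U+1}$ if $s$ is positive near zero, and $s(\lambda_*)\le0$ otherwise.

It remains to approximate $s(\lambda_*)$. The matrix $W(\lambda_*)^{-1}$ minimises the self-concordant function

$$\operatorname{tr}\{(\Sigma+\lambda_*Z)M\}-\log\det M$$

over the positive definite matrices that vanish on the non-edges. If the Newton decrement at a point is $\delta<1$, a full Newton step stays in the domain and leaves a decrement of at most $\delta^2/(1-\delta)^2$. Moreover, the distance from the point to the minimiser, in the local Hessian norm, is at most $\delta/(1-\delta)$ (Nesterov, 2004, Section 4.1).

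At $M_0=K$ the decrement is at most $\lambda_*\|K^{1/2}ZK^{1/2}\|_F\le\lambda_*\Lambda^2\le1/4$. The Newton iterates therefore satisfy

$$\|M_k^{-1/2}W(\lambda_*)^{-1}M_k^{-1/2}-I\|_F\le2^{-2^k},\qquad\text{and so}\qquad|M_k^{-1}-W(\lambda_*)|_\infty\le\Lambda\,2^{-2^k}.$$

After $O(\log U)$ steps we have a number $\tilde s$ with $|\tilde s-s(\lambda_*)|<\lambda_*^{U+1}/2$.

The numbers $\lambda_*$ and $\lambda_*^{U+1}$ are obtained by repeated squaring. Each Newton step solves positive definite linear systems, which needs no pivoting. Carrying numerators and denominators separately removes all divisions. One query on the product of the numerator and denominator of $\tilde s-\lambda_*^{U+1}/2$ gives the answer. □

The construction also gives a lower bound on the penalty that involves no complexity assumption.

**Corollary 1** *A uniform family contains, for every $k\ge1$, a matrix of dimension $O(k)$ for which a sequence $\lambda_n\to0$ is consistent if and only if $n^{1/2^{k+1}}\lambda_n\to\infty$.*

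*Proof.* Apply Proposition 2 to one input followed by $k$ squarings. Then $m(\lambda)\asymp\lambda^{2^k}$, with constants depending on $k$. Use Proposition 1(iii). □

**Arbitrary penalties.**

For the matrices in the next theorem, Meinshausen's first-order obstruction rules out every vanishing sequence. The question is whether his conclusion extends to all sequences.

**Theorem 2** *There are a constant $\alpha>0$ and a uniform family, all of whose members have $\iota(\Sigma)=1+\alpha$, on which it is NP-hard to distinguish the following cases.*

(a) *Some constant penalty is consistent.*

(b) *Every sequence $\lambda_n\ge0$ satisfies $\liminf_{n\to\infty}P(\hat E^{\lambda_n}\ne E)\ge1/2$.*

*Proof.* We reduce from the NP-complete problem of deciding whether a graph on $\{1,\dots,N\}$ with edge set $F$ has a cut of at least $k\ge1$ edges (Garey et al., 1976). Let $Q$ be the smallest power of two with $Q\ge32k$. With the Chebyshev polynomials $T_j(\cos\varphi)=\cos j\varphi$, put

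$$P_i(t)=T_{Q^i}(2t-1),\qquad f(t)=\sum_{\{i,j\}\in F}\{P_i(t)-P_j(t)\}^2-4k+2 .$$

Since $T_{2j}=2T_j^2-1$, the polynomial $f$ has a program of polynomial length.

If there is no cut of size at least $k$, then $f\le-2$ on $[0,1]$. Indeed, all $P_i$ lie in $[-1,1]$. The sum is convex in them and is maximised at a vertex of the cube, where it is four times the size of a cut.

Conversely, let $\beta\in\{0,1\}^N$ describe a cut of at least $k$ edges. Put

$$\varphi=\frac\pi2+\pi\sum_{j=1}^N\beta_jQ^{-j},\qquad t_*=\frac{1+\cos\varphi}2\in[1/4,3/4].$$

Modulo $2\pi$, the angle $Q^i\varphi$ is within $\pi/(Q-1)\le4/Q$ of $\pi\beta_i$. Each cut edge therefore contributes at least $(2-8/Q)^2\ge4-32/Q$, and $f(t_*)\ge1$.

Let $\Sigma$ be block diagonal with three blocks:

1. the matrix $\Sigma_f$ of Proposition 3;
2. the matrix of Example 1, with a fixed rational $\rho>\rho_*$ chosen so that $0<\lambda_-<\lambda_1$;
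3. a pair of variables with correlation $\lambda_0$.

These matrices form a uniform family. The matrix $W(\lambda)$ is block diagonal too, and each pair of nodes from different blocks contributes $\lambda$ to (2.3). By (2.5), $\iota(\Sigma)=1+\alpha$ with $\alpha=3\lambda_-$.

Suppose the cut exists. By continuity, $t(\lambda)=t_*$ for some $\lambda\in[\lambda_1,\lambda_2]$. At this penalty the first block has correct signs and positive margin, by Proposition 2 and (3.12). The same holds for the second block: we have $\lambda>\lambda_-$, and $\lambda\le1/100$ implies $w>\lambda$. The edge in the third block keeps its sign because $\lambda<\lambda_0$. Proposition 1(i) gives (a).

Suppose the cut does not exist. By (3.12), the margin of $\Sigma_f$ is negative throughout $(0,\lambda_0]$. Passing to subsequences, it suffices to prove (b) when $\lambda_n\to\lambda\in[0,\infty]$. For $\lambda=0$, it follows from Proposition 1(iii).

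For $\lambda>0$, with probability tending to one all empirical covariances between different blocks are smaller than $\lambda_n$ in absolute value. By (2.2), the estimate is then the direct sum of the estimates for the three blocks; see also Mazumder and Hastie (2012). If $\lambda\le\lambda_0$, the first block is estimated wrongly with probability tending to one, by Proposition 1(ii). If $\lambda>\lambda_0$, the edge of the third block is missed with probability tending to one. This proves (b). □

Meinshausen's calculation is a short certificate that no vanishing sequence is consistent for his example. Unless NP = coNP, Theorem 2 shows that failure for *all* sequences has in general no certificate of polynomial length that can be checked in polynomial time, even for sparse and well-conditioned distributions.
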